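\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assm}{Assumption}
\newtheorem{conj}{Conjecture}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\Reg}{\mathcal R_T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}

\title{The Computational Price of Low Rank in\\ Online Assortment with Dual Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A personalized assortment model with $d$ user features and $d$ item features has $d^2$ interaction parameters. Lee, Sun and Liu proposed giving the interaction matrix a small rank, to reduce both regret and computation. We show that these two goals conflict. Consider a fixed catalog, i.i.d.\ users, constant rank, and few near-optimal items per user on average. Let $\sigma$ be the smallest nonzero singular value of the matrix. With unlimited computation, regret $\tilde O(\sqrt{dT})$ is attainable at long horizons $T$, whatever $\sigma$ is. In polynomial time, already at rank three and $\sigma=1/\mathrm{poly}(d)$, the best regret is $d^{1+o(1)}\sqrt T$, the rate obtained by ignoring the rank. The lower bound assumes a well-studied conjecture: efficiently clustering two Gaussians with unknown covariance takes nearly quadratically many samples. More generally, for a large enough constant rank, polynomial time costs a factor between about $\sigma^{-1/5}$ and $\sigma^{-1/3}$, until the benefit of low rank is exhausted. A new policy attains the upper end. The barrier is specific to regret. It holds although the matrix is easy to estimate, and even when the policy has an accurate warm start.
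\end{abstract}

\noindent\textbf{\textit{Keywords---}} Average-case reduction, computational--statistical gap, low-rank bandits, multinomial logit model, regret analysis

\section{Introduction}

A retail platform can display only a few products to each visitor, and it must learn what to display from the choices that visitors make. Lee, Sun and Liu (2024) model the utility of an item with features $p$ for a user with features $q$ as $p^\top\Phi^*q$, where $\Phi^*$ has small rank $r$. They call the resulting problem Low-rank Online Assortment with Dual-contexts (LOAD). With $d$ features on each side, the number of parameters falls from $d^2$ to about $2rd$. The promise of the model is a policy whose regret reflects the smaller number and which is also cheap to run.

Their policy, ELSA-UCB, estimates the singular subspaces of $\Phi^*$ from random assortments. It discards the block of $\Phi^*$ orthogonal to both estimates and learns the rest online. The discarded block is controlled through the smallest nonzero singular value $\sigma$, so the coefficient of $\sqrt T$ in their bound grows polynomially in $1/\sigma$. Such a factor has appeared in two-stage low-rank bandit algorithms since Jun et al.\ (2019). It is absent from the exponential-time algorithm of Lu et al.\ (2021), and from the error of nuclear-norm estimation. One would therefore expect a better efficient policy to remove it, or to move it into a start-up cost.

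We show that this is impossible unless a conjecture on Gaussian clustering fails (Conjecture~\ref{conj}). The table gives the leading terms for constant rank, on the class of instances in Section~\ref{sec:assm}.
\begin{center}
\begin{tabular}{l|l|l}
\hline
Unlimited computation, upper bound & $\sqrt{dT}$ & Theorem~\ref{thm:upper}\\
Polynomial time, upper bound & $\min\{\sigma^{-1/3},\sqrt d\}\,\sqrt{dT}$ & Theorem~\ref{thm:upper}\\
Polynomial time, conditional lower bound & $\min\{\sigma^{-1/5},\sqrt d\}\,\sqrt{dT}$ & Theorem~\ref{thm:lower}\\
\hline
\end{tabular}
\end{center}
The upper bounds omit logarithms and an additive polynomial in $d$. The lower bound omits a factor $d^{-\varepsilon}$, where $\varepsilon$ is arbitrarily small if the rank is a large enough constant. At rank three and $\sigma=d^{-13/2}$, the polynomial-time bounds already match at $d\sqrt T$. There, an efficient policy does no better with a rank-three matrix than with an arbitrary one.

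The main obstacle to a lower bound is that the platform controls its own design. It can show any item to any user, and random assortments make $\Phi^*$ easy to estimate (Proposition~\ref{prop:pilot}). So no hard estimation problem can simply be imposed on it. Our reduction overcomes this in three steps.

First, a known component of $\Phi^*$ gives each user her own small set of good items. A policy with low regret must keep to these pairs, and so it chooses a difficult design for itself. Second, a rank-one component encodes a Gaussian mixture on these pairs. The encoding sits in the block that ELSA-UCB discards, which allows $\sigma$ to stay fixed as $T$ grows. Third, we recover the hidden direction of the mixture by perturbing one feature vector and averaging the policy's responses.

The upper bound concerns the same block. Our Shortlist--Explore--Shrink (SES) policy keeps it and learns it inside a small nuclear-norm ball.

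\subsection{Related Work}

\begin{itemize}
\item \textbf{Contextual Dynamic Assortment Selection}

Linear utilities under the multinomial logit (MNL) model are studied by Chen et al.\ (2020), Oh and Iyengar (2021) and Lee and Oh (2024). Kallus and Udell (2020) use low rank with finitely many user types. Zhang and Luo (2024) reduce contextual MNL problems to regression. Our sampling rule is an item-wise form of the inverse-gap weighting of Abe and Long (1999) and Foster and Rakhlin (2020).

\item \textbf{Low-Rank Bandits}

The two-stage methods of Jun et al.\ (2019), Lu et al.\ (2021), Kang et al.\ (2022) and Xue et al.\ (2026) carry a factor $1/\sigma$ in front of $\sqrt T$. Such methods drop the orthogonal block or give it a heavy ridge penalty. Lu et al.\ (2021) avoid the factor by running exponential weights over a net of low-rank matrices, and our inefficient policy borrows this device. We know of no earlier result showing that efficient policies must pay such a factor.

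\item \textbf{Computational--Statistical Gaps}

The closest result in spirit is that of Zhang et al.\ (2014). They show that a restricted eigenvalue, although statistically irrelevant to prediction, is unavoidable for efficient estimators with sparse output. Buhai et al.\ (2024) treat improper sparse regression, and Hardt et al.\ (2014) treat matrix completion on worst-case patterns. In all three the learner has no control over the design. Our hardness assumption comes from Davis et al.\ (2021). Viewing a two-component mixture as a system of quadratic equations follows the planted affine planes problem of Ghosh et al.\ (2020).
\end{itemize}

\subsection{Notations}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or operator, Frobenius and nuclear norms. Projection onto $[-L,L]$ is $\clip_L$, and $\Lambda=\log(2dT)$. The letter $C$ denotes a constant that may change between occurrences. It depends only on the constants $K,J$ defined below and, in the lower bound, on the fixed parameters of Theorem~\ref{thm:lower}. The symbols $\lesssim$ and $\asymp$ hide such constants.

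\section{Problem Formulation}

The catalog has $N$ items with known features $p_i\in\R^d$ and revenues $\rho_i\in[0,1]$. At time $t$ a user arrives with features $q_t\in\R^d$, drawn i.i.d.\ from an unknown distribution. The platform offers a set $S_t\subset[N]$ with $1\le|S_t|\le K$. With utilities $v_{it}=p_i^\top\Phi^*q_t$, the user's choice $i_t\in S_t\cup\{0\}$ satisfies
$$
\bbP(i_t=i)=\frac{e^{v_{it}}}{1+\sum_{j\in S_t}e^{v_{jt}}},\qquad i\in S_t,
$$
and $i_t=0$ means no purchase. The expected revenue and the regret are
$$
R(S,v)=\frac{\sum_{i\in S}\rho_ie^{v_i}}{1+\sum_{i\in S}e^{v_i}},\qquad
\Reg=\E\sum_{t=1}^T\Big(\max_S R(S,v_t)-R(S_t,v_t)\Big).
$$
A policy knows $T$ and the parameters of the instance class. It is \emph{polynomial-time} if it uses $\mathrm{poly}(d,T)$ operations in total. As is usual for Gaussian problems, we count arithmetic operations on reals and allow random sampling. The policy need not form an estimate of $\Phi^*$.

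\section{Algorithm}

\subsection{Shortlists and Estimation of Subspace}

Suppose that a single item $j_t$ is offered in each of $n$ rounds, and put $X_t=p_{j_t}q_t^\top$. The \emph{pilot estimate} is the best rank-$r$ approximation to a solution of the convex program
\begin{equation}\label{eq:pilot}
\min_{\Phi:\ \max_t|\langle\Phi,X_t\rangle|\le1}\ \frac1n\sum_{t=1}^n\Big[\log\big(1+e^{\langle\Phi,X_t\rangle}\big)-1\{i_t=j_t\}\langle\Phi,X_t\rangle\Big]+\lambda\|\Phi\|_*,
\end{equation}
where $\lambda=C\sqrt{d\Lambda/n}$. We use it twice.

A first estimate $\tilde\Phi$ defines the \emph{shortlist} $\mathcal A(q)$. This is the union of all assortments whose revenue for user $q$, computed under $\tilde\Phi$, is within $\Delta/2$ of the best. The tolerance $\Delta$ comes from Assumption~\ref{assm:cont}.

A second estimate $\hat\Phi$ gives projections $\hat P,\hat Q$ onto its column and row spaces. They define the subspace
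\begin{equation}\label{eq:tangent}
\mathbb T=\{\Psi:(I-\hat P)\Psi(I-\hat Q)=0\},\qquad \dim\mathbb T\le2rd .
\end{equation}
This is the reduced space of ELSA-UCB.

\subsection{Regression-based Stage}

The remaining rounds use an online \emph{forecaster}. Given a matrix $X_t$, it predicts a number $\tilde v_t$ and then receives a response $Y_t\in[-L,L]$, where $L=1+e^2(1+eK)$. Its excess loss against a matrix $\Phi$ is
$$
\mathcal E(\Phi)=\sum_t\big[(\tilde v_t-Y_t)^2-(\langle\Phi,X_t\rangle-Y_t)^2\big].
$$

Our forecaster takes a subspace $\mathbb T$, a radius $\zeta\ge0$ and a scale $V>0$. Let $x_t$ be the orthonormal coordinates of the projection of $X_t$ onto $\mathbb T$. Put
$$
W_t=I+\sum_{s\le t}x_sx_s^\top,\qquad w_t=\frac1{1+x_t^\top W_{t-1}^{-1}x_t},\qquad
Z_t^\circ=Z_t-\sum_{s<t}(x_t^\top W_{t-1}^{-1}x_s)Z_s ,
$$
where $Z$ is any sequence of scalars or matrices. Thus $Z_t^\circ$ is a one-step ridge residual. The prediction is
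\begin{equation}\label{eq:forecast}
\tilde v_t=\clip_L f_t(\Theta_t),\qquad f_t(\Theta)=(Y_t-Y_t^\circ)+\langle\Theta,X_t^\circ\rangle .
\end{equation}
The difference $Y_t-Y_t^\circ$ involves only past responses. The matrix $\Theta_t$ is $2\zeta$ times the upper right block of $P_t=e^{A_{t-1}}/\tr e^{A_{t-1}}$, where
$$
A_t=-\sum_{s\le t}(H_s+H_s^2),\qquad H_s=\frac1{8L\sqrt V}\begin{pmatrix}0&G_s\\G_s^\top&0\end{pmatrix},\qquad G_s=2w_s(\tilde v_s-Y_s)X_s^\circ .
$$

\begin{algorithm}[ht]
\caption{SES: Shortlist--Explore--Shrink}\label{alg}
\textbf{Input:} lengths $n_1,n_0$, forecaster parameters $\zeta,V$, and $\gamma>0$.
\begin{enumerate}
\item Offer one uniformly random item to each of $n_1$ users. Compute the pilot estimate $\tilde\Phi$, which fixes the shortlists.
\item Make arbitrary offers to $n_1$ more users, and let $\hat\varphi_i$ be the fraction of their shortlists that contain $i$. Define the distribution $\mu_i\propto\hat\varphi_i+1/N$ and $\Gamma=\sum_i\mu_ip_ip_i^\top$. From now on, use the item features $\Gamma^{-1/2}p_i$ in all regressions.
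\item Offer one item drawn from $\mu$ to each of $n_0$ users. Compute the pilot estimate $\hat\Phi$ and the subspace (\ref{eq:tangent}).
\item For each remaining user $q_t$:
\begin{enumerate}
\item For $i\in\mathcal A(q_t)$, get the forecast $\tilde v_i$ at $p_iq_t^\top$ and set $\hat v_i=\clip_1\tilde v_i$.
\item Among assortments inside $\mathcal A(q_t)$, let $\hat S$ maximize $R(\cdot,\hat v)$, and let $S^i$ maximize it subject to containing $i$. Write $\gap(S)=R(\hat S,\hat v)-R(S,\hat v)$.
\item For each $i\in\mathcal A(q_t)$, offer $S^i$ with probability $\pi_i=1/(|\mathcal A(q_t)|+\gamma\gap(S^i))$. Offer $\hat S$ with the remaining probability.
\item Draw $j$ uniformly from $S_t$. Update the forecaster with $X_t=p_jq_t^\top$ and
$$Y_t=\hat v_j+e(1+eK)\big(1\{i_t=j\}-e^{\hat v_j}1\{i_t=0\}\big).$$
\end{enumerate}
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg} runs in polynomial time. Indeed, $R(S,v)\ge\rho$ is equivalent to $\sum_{j\in S}e^{v_j}(\rho_j-\rho)\ge\rho$. All the assortment problems therefore reduce to sorting at $O(N^2)$ values of $\rho$, as in Rusmevichientong et al.\ (2010).

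We also use two variants that skip Steps 2 and 3. \emph{SES-Vec} takes $\mathbb T=\R^{d\times d}$ and $\zeta=0$, so its forecaster ignores the rank. \emph{SES-Net} replaces (\ref{eq:forecast}) by exponential weights over a net of rank-$r$ matrices, and takes exponential time.

\section{Theory}

\subsection{Assumptions}\label{sec:assm}

Fix constants $K\ge1$ and $J\ge2K$. For $\sigma,\Delta\in(0,1]$, let $\mathcal I(d,r,\sigma,\Delta)$ be the class of instances that satisfy the following three assumptions.

\begin{assm}[Features]\label{assm:feat}
We have $N\le d^2$ and $\|p_i\|,\|q_t\|\le2\sqrt d$. The eigenvalues of $\Sigma_p=N^{-1}\sum_ip_ip_i^\top$ and $\Sigma_q=\E\, q_tq_t^\top$ lie in $[1/4,1]$.
\end{assm}

\begin{assm}[Utilities]\label{assm:util}
All utilities lie in $[-1,1]$. The matrix $\Phi^*$ has rank at most $r$, and its nonzero singular values are at least $\sigma$.
\end{assm}

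This is the scale of standardized features. After the features are divided by $2\sqrt d$, these conditions imply Assumptions 1--3 of Lee, Sun and Liu (2024). Their constant $\kappa$ then depends only on $K$, and their other constants are polynomial in $d$.

\begin{assm}[Few contenders]\label{assm:cont}
Let $\mathcal C(q)$ be the union of all assortments whose true revenue for user $q$ is within $\Delta$ of the optimum. Then $\E|\mathcal C(q_t)|\le J$.
\end{assm}

This is a margin condition at a single scale, which may be polynomially small. For example, it holds if the best two assortments are within $\Delta$ of each other with probability at most $1/N$. It does not restrict the gaps among the contenders. Imposing it only strengthens the lower bound.

We now state the hardness assumption. For a unit vector $s\in\R^k$, let $\mathsf P_s$ be the law of
\begin{equation}\label{eq:mix}
a=z(1+\xi)s+a^\perp .
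\end{equation}
Here $z$ is a uniform sign, $1+\xi\sim\mathcal N(\sqrt{1-k^{-4}},k^{-4})$ and $a^\perp\sim\mathcal N(0,I-ss^\top)$, all independent. This is an isotropic mixture of two Gaussians with a common covariance, separated along $s$.

\begin{conj}[Gaussian clustering]\label{conj}
Fix $\delta\in(0,1)$ and draw $s$ uniformly from the unit sphere. No randomized polynomial-time algorithm, given $\lfloor k^{2-\delta}\rfloor$ independent samples from $\mathsf P_s$, returns $\hat s$ with $\min_\pm\|\hat s\pm s\|\to0$ in probability as $k\to\infty$.
\end{conj}

Davis et al.\ (2021) show that $\tilde O(k)$ samples suffice for clustering, and that $\tilde O(k^2)$ suffice in polynomial time. They conjecture that efficient algorithms cannot beat random guessing in between. Conjecture~\ref{conj} is the isotropic form of their conjecture at a polynomial signal-to-noise ratio, weakened to exclude only consistent estimation.

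Evidence comes from the associated testing and refutation problems. It includes lower bounds for statistical queries (Diakonikolas et al., 2017), low-degree polynomials (Mao and Wein, 2021) and sums of squares (Ghosh et al., 2020; Diakonikolas et al., 2024). Lattice reduction succeeds when the noise $\xi$ is exponentially small (Zadik et al., 2022; Diakonikolas and Kane, 2022). It is not known to help at the inverse-polynomial noise level in (\ref{eq:mix}).

\subsection{Main Results}

We first record that estimation is easy, with no dependence on $\sigma$. The argument is that of Negahban and Wainwright (2011).

\begin{prop}[Accuracy of the Pilot Estimate]\label{prop:pilot}
Let the users satisfy Assumption~\ref{assm:feat}, let the utilities lie in $[-1,1]$, and let $\Phi^*$ have rank at most $r$. Suppose that the offered items are i.i.d.\ and independent of the users, with $\|p\|\le C\sqrt d$ and $I/4\preceq\E\,pp^\top\preceq I$. If $n\ge Cd^2\Lambda$, then with probability at least $1-1/T$ the pilot estimate satisfies $\|\hat\Phi-\Phi^*\|_F^2\le Crd\Lambda/n$.
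\end{prop}

The next result shows that the forecaster pays separately for the subspace and for the remainder.

\begin{prop}[Excess Loss of the Forecaster]\label{prop:forecast}
Consider any sequence of at most $T$ pairs with $|Y_t|\le L$ and $\|X_t\|_F\le Cd$. If $\zeta>0$, assume also that $\sum_tX_tX_t^\top\preceq VI$ and $\sum_tX_t^\top X_t\preceq VI$. Then for all $\Psi\in\mathbb T$ and $\|\Theta\|_*\le\zeta$,
$$
\mathcal E(\Psi+\Theta)\le\|\Psi\|_F^2+C\Lambda\big(\dim\mathbb T+\zeta\sqrt V\big).
$$
\end{prop}

\begin{thm}[Regret Upper Bounds]\label{thm:upper}
With the tuning in Section~\ref{sec:upper}, on every instance in $\mathcal I(d,r,\sigma,\Delta)$,
$$
\Reg\le\frac{C\Lambda d^4}{\Delta^2}+C\Lambda\sqrt{dT}\cdot
\begin{cases}
\sqrt r&\text{for SES-Net (exponential time)},\\
\sqrt r+(r/\sigma)^{1/3}&\text{for SES (polynomial time)},\\
\sqrt d&\text{for SES-Vec (polynomial time)}.
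\end{cases}
$$
\end{thm}

Our main result is that an efficient policy cannot match the first line.

\begin{thm}[Computational Lower Bound]\label{thm:lower}
Fix an integer $\ell\ge1$ and rational numbers $\alpha\in(0,1]$, $\varepsilon>0$ and $c\ge1+7\alpha+8/\ell$. Put
$$
r=2\ell+1,\qquad\Delta=d^{-4/\ell},\qquad\sigma=\Delta\,d^{-5\alpha/2},\qquad T=\lceil d^c\rceil .
$$
Suppose that, for all large $d$, a polynomial-time policy satisfies
\begin{equation}\label{eq:toogood}
\Reg\le d^{-\varepsilon}(\Delta/\sigma)^{1/5}\sqrt{dT}=d^{(1+\alpha)/2-\varepsilon}\sqrt T
\end{equation}
on every instance in $\mathcal I(d,r,\sigma,\Delta)$. Then Conjecture~\ref{conj} is false. The same holds if the policy is also given the user distribution and a rank-$r$ matrix $\Phi_0$, with the promise that $\|\Phi_0-\Phi^*\|_F\le(d/T)^{1/4}$.
\end{thm}

Neither $\sigma$ nor $\Delta$ depends on $c$, and $c$ may be arbitrarily large. So the loss cannot be absorbed into any start-up cost that is polynomial in $d$, $1/\sigma$ and $1/\Delta$.

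To compare the bounds, fix $r$ and $\beta\ge0$. Say that a policy \emph{has exponent $\chi$} if, for some constant $C$, all large $d$ and all $T$,
$$
\Reg\le\big(d^\chi\sqrt T+d^C\big)\Lambda^C\qquad\text{on }\mathcal I(d,r,d^{-\beta},d^{-4}).
$$
Let $\chi_{\rm poly}$ be the infimum of the exponents of polynomial-time policies.

\begin{cor}[Computational--Statistical Gap]\label{cor}
An exponential-time policy has exponent $1/2$ for every $r$ and $\beta$. Now assume Conjecture~\ref{conj}, and let $r\ge3$, $\ell=\lfloor(r-1)/2\rfloor$ and $\beta>4/\ell$. Then
$$
\frac12+\min\Big\{\frac{\beta-4/\ell}{5},\frac12\Big\}\ \le\ \chi_{\rm poly}\ \le\ \frac12+\min\Big\{\frac\beta3,\frac12\Big\}.
$$
In particular, $\chi_{\rm poly}=1$ whenever $r\ge3$ and $\beta\ge13/2$. For every $\beta>0$, there is a constant rank at which $\chi_{\rm poly}>1/2$.
\end{cor}

\begin{rmk}[The vectorized benchmark]
The bound for SES-Vec also holds at $r=d$, so exponent one is the full-rank rate. This benchmark is not peculiar to Assumption~\ref{assm:cont}. For $K=1$ and equal revenues, LOAD is a logistic bandit in dimension $d^2$ with polynomially many arms, for which the known long-horizon rate is $\tilde O(d\sqrt T)$ (Li et al., 2017). Our results are consistent with the bound of Lee, Sun and Liu (2024), whose $\tilde O$ notation treats $\sigma$ as a constant.
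\end{rmk}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Materials}\end{center}

Section~\ref{sec:future} describes what remains open, and Section~\ref{sec:proofs} contains the proofs.

\section{Future Directions}\label{sec:future}

We determine the polynomial-time exponent once $\sigma$ is a small enough power of $d$. For intermediate $\sigma$, we do not close the gap between $\sigma^{-1/5}$ and $\sigma^{-1/3}$. Our simulation can afford to leak only a vanishing amount of information about the hidden direction. A form of Conjecture~\ref{conj} that tolerates side information might give a larger exponent.

The separation is also asymptotic. At rank three, the bound $d^{1-\varepsilon}\sqrt T$ is proved for $T\ge d^{16}$, and we have not optimized this power. Shorter horizons, ranks one and two, and very unequal user and item dimensions remain open.

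\section{Technical Proofs}\label{sec:proofs}

\subsection{Auxiliary Results}

We use three concentration inequalities. The first two follow from Theorems 1.1 and 1.6 of Tropp (2012), and the third from Theorem 5.39 of Vershynin (2010).
\begin{itemize}
\item[(T1)] Let $Z\succeq0$ be $D\times D$, with $\|Z\|\le B$ and $aI\preceq\E Z\preceq a'I$. With probability at least $1-\delta$, the average of $n\ge C(B/a)\log(2D/\delta)$ independent copies lies between $aI/2$ and $2a'I$.
\item[(T2)] Let $Z$ be a centered $d\times d$ matrix with $\|Z\|\le B$ and $\|\E ZZ^\top\|,\|\E Z^\top Z\|\le a$. With probability at least $1-\delta$, the average of $n$ independent copies has norm at most $C\sqrt{a\log(2d/\delta)/n}+CB\log(2d/\delta)/n$.
\item[(T3)] Let an $m\times k$ matrix have independent isotropic rows with bounded sub-Gaussian norm. With probability at least $1-2e^{-k}$, its singular values lie within $C\sqrt k$ of $\sqrt m$.
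\end{itemize}

\begin{lem}\label{lem:mnl}
Suppose $|v_i-v_i'|\le h$ for all $i\in S$. Then $|R(S,v)-R(S,v')|\le h$, and the KL divergence between the two choice distributions is at most $h^2/2$.
\end{lem}
\begin{proof}
The derivative of $R$ in $v_i$ is the choice probability of $i$ times $\rho_i-R$. These derivatives have absolute sum at most one. The KL divergence is a Bregman divergence of $\log(1+\sum_{i\in S}e^{v_i})$. The second derivative of this function along $v-v'$ is the variance of a variable bounded by $h$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pilot}}

The vectorization of $X_t$ has squared norm at most $Cd^2$ and second moment at least $I/16$. By (T1), its empirical second moment is at least $I/32$. The function $\log(1+e^x)$ has second derivative at least $1/6$ on $[-1,1]$. Hence the smooth part of (\ref{eq:pilot}) is strongly convex on the feasible set, with an absolute constant.

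Its gradient at $\Phi^*$ is an average of independent centered matrices that satisfy (T2) with $B,a\le Cd$. So the gradient has operator norm at most $\lambda$. The two events hold together with probability at least $1-1/T$.

Let $\Phi^*+D$ be the minimizer. Since $\Phi^*$ is feasible,
$$
\|D\|_F^2\le C\lambda\big(\|D\|_*+\|\Phi^*\|_*-\|\Phi^*+D\|_*\big).
$$
Let $D_2$ be the block of $D$ orthogonal to both singular subspaces of $\Phi^*$, and let $D_1=D-D_2$, which has rank at most $2r$. Then $\|\Phi^*+D\|_*\ge\|\Phi^*\|_*+\|D_2\|_*-\|D_1\|_*$. The bracket is therefore at most $2\|D_1\|_*\le2\sqrt{2r}\|D\|_F$, which gives $\|D\|_F\le C\lambda\sqrt r$. Truncation to rank $r$ at most doubles the error. Solving (\ref{eq:pilot}) only to objective accuracy $1/n$ changes only the constant. \qed

\subsection{Proof of Proposition~\ref{prop:forecast}}

We combine an identity for ridge regression (Zhdanov and Kalnishkan, 2013) with second-order matrix exponential weights (see Steinhardt and Liang, 2014; Foster et al., 2018). For every scalar sequence $Z$,
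\begin{equation}\label{eq:ridge}
\sum_tw_t(Z_t^\circ)^2=\min_\psi\Big\{\|\psi\|^2+\sum_t(Z_t-\psi^\top x_t)^2\Big\}.
\end{equation}
To see this, consider the model $Z_t=\psi^\top x_t+\mathcal N(0,1)$ with $\psi\sim\mathcal N(0,I)$. Both sides equal the quadratic form in the joint density of $Z$. The left side comes from conditioning sequentially, and the right side from integrating out $\psi$.

Apply (\ref{eq:ridge}) to $Z_t=Y_t-\langle\Theta,X_t\rangle$, for which $Z_t^\circ=Y_t-f_t(\Theta)$. This gives
\begin{equation}\label{eq:f1}
\sum_tw_t(f_t(\Theta)-Y_t)^2\le\|\Psi\|_F^2+\sum_t(\langle\Psi+\Theta,X_t\rangle-Y_t)^2 .
\end{equation}
Next, $1-w_t\le\log(1/w_t)=\log\det W_t-\log\det W_{t-1}$, so
\begin{equation}\label{eq:f2}
\sum_t(1-w_t)(\tilde v_t-Y_t)^2\le C\Lambda\dim\mathbb T .
\end{equation}
Since $|Y_t|\le L$, clipping ensures $(\tilde v_t-Y_t)(f_t(\Theta_t)-\tilde v_t)\ge0$. Together with convexity of the square, this yields
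\begin{equation}\label{eq:f3}
w_t\big[(\tilde v_t-Y_t)^2-(f_t(\Theta)-Y_t)^2\big]\le2w_t(\tilde v_t-Y_t)\big(f_t(\Theta_t)-f_t(\Theta)\big)=\langle G_t,\Theta_t-\Theta\rangle .
\end{equation}
If $\zeta=0$, the right side vanishes and the proof is complete.

Suppose $\zeta>0$. Apply (\ref{eq:ridge}) to each coordinate of $X_t^\top u$ for a fixed vector $u$, bound the minimum by its value at $\psi=0$, and add. This shows $\sum_tw_tX_t^\circ X_t^{\circ\top}\preceq\sum_tX_tX_t^\top\preceq VI$. The same holds for the transposes. Consequently $\sum_tH_t^2\preceq I/4$, and in particular $\|H_t\|\le1/2$.

We have $e^{-x-x^2}\le1-x$ for $|x|\le1/2$. The Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ then gives
$$
\tr e^{A_t}\le\big(1-\langle P_t,H_t\rangle\big)\tr e^{A_{t-1}} .
$$
Every $P\succeq0$ with unit trace satisfies $\langle P,A_t\rangle\le\log\tr e^{A_t}$. Therefore
$$
\sum_t\langle P_t-P,H_t\rangle\le\log(2d)+1/4 .
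$$
Write the singular value decomposition as $\Theta=\zeta\sum_i\lambda_iu_iu_i'^\top$, with $\sum_i\lambda_i\le1$. Choose
$$
P=\frac12\sum_i\lambda_i\binom{u_i}{u_i'}\binom{u_i}{u_i'}^{\!\top}+\Big(1-\sum_i\lambda_i\Big)\frac I{2d}.
$$
Then $\Theta$ is $2\zeta$ times the upper right block of $P$, so
$$
\sum_t\langle G_t,\Theta_t-\Theta\rangle\le8L\zeta\sqrt V\,\big(\log(2d)+1/4\big).
$$
Combining this with (\ref{eq:f1})--(\ref{eq:f3}) proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Take $n_1=\lceil C\Lambda d^4/\Delta^2\rceil$. For SES, also take
$$
n_0=n_1+\big\lceil(r/\sigma)^{1/3}\sqrt{dT}\,\big\rceil,\qquad\zeta=\frac{Crd\Lambda}{n_0\sigma},\qquad V=CdT .
$$
Each round of Steps 1--3 costs at most one, which is within the claimed bounds. We may therefore assume that Step 4 is reached. The events used below fail with total probability $O(1/T)$, which adds $O(1)$ to the regret.

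\paragraph{Shortlists.}
By Proposition~\ref{prop:pilot}, $\|\tilde\Phi-\Phi^*\|_F\le\Delta/(16d)$. Every utility is then estimated to within $\Delta/4$, and so is every revenue by Lemma~\ref{lem:mnl}. Hence $\mathcal A(q)$ contains an optimal assortment and is contained in $\mathcal C(q)$.

\paragraph{From excess loss to regret.}
Fix a round of Step 4, and condition on the past and the user. Let $S^*\subset\mathcal A(q_t)$ be optimal, and put $D^2=\E\sum_{i\in S_t}(\hat v_i-v_i)^2$. The expected regret of the round equals
$$
\big[R(S^*,v)-R(S^*,\hat v)\big]-\gap(S^*)+\E\gap(S_t)+\E\big[R(S_t,\hat v)-R(S_t,v)\big].
$$
The third term is at most $|\mathcal A(q_t)|/\gamma$. The fourth is at most $D\le\gamma D^2/4+1/\gamma$. The first is at most $|\hat v_i-v_i|$ for some $i\in S^*$. Since $\pi_i(\hat v_i-v_i)^2\le D^2$ and $\gap(S^i)\le\gap(S^*)$,
$$
|\hat v_i-v_i|\le\frac\gamma4D^2+\frac1{\gamma\pi_i}\le\frac\gamma4D^2+\frac{|\mathcal A(q_t)|}\gamma+\gap(S^*).
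$$
So the round costs at most $3|\mathcal A(q_t)|/\gamma+\gamma D^2/2$.

Now condition also on $S_t$ and $j$. Let $U=Y_t-\hat v_j$, and let $\pi_0\ge1/(1+eK)$ be the no-purchase probability. Then $\E U=e(1+eK)\pi_0(e^{v_j}-e^{\hat v_j})$, and hence $(v_j-\hat v_j)\E U\ge(v_j-\hat v_j)^2$. Also $(\tilde v_j-\hat v_j)\E U\le0$, because $\hat v_j$ lies between $\tilde v_j$ and $v_j$. Thus
\begin{align*}
\E\big[(\tilde v_j-Y_t)^2-(v_j-Y_t)^2\big]
&=(\tilde v_j-\hat v_j)^2-2(\tilde v_j-\hat v_j)\E U+2(v_j-\hat v_j)\E U-(v_j-\hat v_j)^2\\
&\ge(v_j-\hat v_j)^2 .
\end{align*}
Averaged over $S_t$ and $j$, the right side is at least $D^2/K$. Suppose that $\E\,\mathcal E(\Phi^*)\le E$, and set $\gamma=\sqrt{T/E}$. Then Step 4 has total regret at most
\begin{equation}\label{eq:step4}
3JT/\gamma+\gamma KE/2\le C\sqrt{TE}.
\end{equation}
It remains to find $E$ for each variant. Note that $\|\Phi^*\|_F\le4$, because a uniformly random item has mean squared utility between $\|\Phi^*\|_F^2/16$ and one.

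\paragraph{SES-Net.}
The matrices of rank at most $r$ and Frobenius norm at most $4$ have a $1/(dT)$-net of log-cardinality at most $Crd\Lambda$ (Cand\`es and Plan, 2011). Let each net point $\Phi$ predict $\clip_1\langle\Phi,X_t\rangle$. The point closest to $\Phi^*$ always predicts within $4/T$ of the true utility. For square loss on $[-L,L]$, exponential weights lose at most $8L^2$ times the log-cardinality against every net point (Cesa-Bianchi and Lugosi, 2006, Proposition 3.1). So we may take $E=Crd\Lambda$.

\paragraph{SES-Vec.}
Proposition~\ref{prop:forecast} with $\Psi=\Phi^*$ gives $E=Cd^2\Lambda$.

\paragraph{SES.}
Let $\varphi_i=\bbP(i\in\mathcal A(q))$, so that $\sum_i\varphi_i\le J$. Since $n_1\ge CN^2\Lambda$, Hoeffding's inequality gives $|\hat\varphi_i-\varphi_i|\le1/N$ for all $i$. It follows that
$$
\mu_i\ge\frac{\max\{\varphi_i,1/N\}}{J+2},\qquad\Gamma\succeq\frac{I}{4(J+2)} .
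$$
We now work in the new item coordinates, and write $\Phi^*$ for $\Gamma^{1/2}\Phi^*$. In these coordinates $\sum_i\mu_ip_ip_i^\top=I$, $\|p_i\|\le C\sqrt d$ and $\|\Phi^*\|_F\le2$. The pseudoinverse satisfies $\|(\Phi^*)^+\|\le C/\sigma$.

Let $\Theta^*=(I-\hat P)\Phi^*(I-\hat Q)$. Then $\Phi^*-\Theta^*$ is the orthogonal projection of $\Phi^*$ onto $\mathbb T$. Because $(I-\hat P)\hat\Phi=0$ and $\hat\Phi(I-\hat Q)=0$,
$$
\Theta^*=(I-\hat P)(\Phi^*-\hat\Phi)(\Phi^*)^+(\Phi^*-\hat\Phi)(I-\hat Q).
$$
Proposition~\ref{prop:pilot} therefore gives $\|\Theta^*\|_*\le C\|\hat\Phi-\Phi^*\|_F^2/\sigma\le\zeta$.

By Hoeffding's inequality, each item $i$ is shortlisted at most $T(\varphi_i+1/N)\le CT\mu_i$ times in Step 4. Hence $\sum_tX_tX_t^\top\preceq CdT\,I$. By (T1), also $\sum_tX_t^\top X_t\preceq Cd\sum_tq_tq_t^\top\preceq CdT\,I$. These bounds fail with probability $O(1/T)$, and $\mathcal E(\Phi^*)\le4L^2T$ always. So Proposition~\ref{prop:forecast} allows
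$$
E=C\Lambda\big(rd+\zeta\sqrt{dT}\big)\le C\Lambda^2d\,\big(r+(r/\sigma)^{2/3}\big).
$$
Substituting the three values of $E$ into (\ref{eq:step4}) completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We attach an artificial label to each mixture sample by rescaling it slightly. Lemma~\ref{lem:sign} shows that predicting the sign of one withheld label is enough to recover the hidden direction. We then build a LOAD instance whose optimal assortments reveal these signs. Finally, we simulate that instance without knowing the direction.

Fix a rational $0<\delta<\min\{\varepsilon,1/4\}$, and put $m=\lfloor k^{2-\delta}\rfloor$ and $\eta=k^{-1/2-\delta}$. All limits are as $k\to\infty$. A \emph{labeled group} consists of a uniform unit vector $s\in\R^k$, samples $a_1,\dots,a_m\sim\mathsf P_s$, independent labels $y_1,\dots,y_m\sim\mathcal N(0,1)$, and the rescaled samples
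$$
x_j=(1+\eta y_j)a_j .
$$

\subsubsection{From Sign Prediction to Clustering}

\begin{lem}\label{lem:sign}
Suppose that a randomized polynomial-time algorithm maps $(x_1,\dots,x_m,y_2,\dots,y_m)$ to $F\in\{\pm1\}$ with $\bbP(F\ne\sgn y_1)\to0$. Then Conjecture~\ref{conj} is false.
\end{lem}

\begin{proof}
Given $a_1,\dots,a_m$, we can draw $y_2,\dots,y_m$ and form $x_2,\dots,x_m$. In place of $x_1$ we supply
$$
x'=a_1+\eta w,\qquad w\sim\mathcal N(0,I_k).
$$
Call the output $F'$. Write $a_1$ as in (\ref{eq:mix}), let $w^\perp=(I-ss^\top)w$, and define $y'=z\langle w,s\rangle$. Given $s$, the variable $y'$ is standard normal and independent of $(z,\xi,a^\perp,w^\perp)$. With $\tilde y=(1+\xi)y_1$,
$$
x_1=z(1+\xi+\eta\tilde y)s+(1+\eta y_1)a^\perp,\qquad
x'=z(1+\xi+\eta y')s+(a^\perp+\eta w^\perp).
$$

We compare the laws of $(x_1,\sgn y_1)$ and $(x',\sgn y')$ given $s$. For every real $t$,
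$$
\mathrm{TV}\big(\mathcal N(0,t^2I_n),\mathcal N(0,I_n)\big)\le2\sqrt n\,|t-1| .
$$
This is trivial if $|t-1|\ge1/2$. Otherwise it follows from Pinsker's inequality and $t^2-1-2\log t\le5(t-1)^2$. We make three replacements.
\begin{itemize}
\item Replace the orthogonal part of each vector by $a^\perp$. This costs $O(\eta\sqrt k)$ in total variation.
\item Replace $\sgn y_1$ by $\sgn\tilde y$. This costs at most $\bbP(\xi\le-1)$.
\item Replace $\tilde y$ by an independent standard normal variable. This costs at most $2\E|\xi|$.
\end{itemize}
The two laws now coincide, and each cost tends to zero. The other inputs are independent of both pairs given $s$. Therefore $\bbP(F'\ne\sgn y')\to0$.

Let $\mathcal F$ be generated by $s,z,a_1,\dots,a_m$. We have $\E[w\sgn y'\mid\mathcal F]=\sqrt{2/\pi}\,zs$. Applying the Cauchy--Schwarz inequality in each unit direction gives
$$
\big\|\E[F'w\mid\mathcal F]-\sqrt{2/\pi}\,zs\big\|^2\le\E\big[(F'-\sgn y')^2\mid\mathcal F\big]=4\,\bbP(F'\ne\sgn y'\mid\mathcal F).
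$$
Repeat the experiment $k^2$ times with the same samples $a_j$ and fresh randomness. Let $\hat s$ be $\sqrt{\pi/2}$ times the average of the vectors $F'w$. Given $\mathcal F$, this average has mean squared deviation at most $1/k$. Hence $\E\|\hat s-zs\|^2\to0$. The procedure runs in polynomial time and uses only $m$ samples.
\end{proof}

\subsubsection{The Hard Instance}

Set
$$
b=\lceil k^{1/\alpha-1}\rceil,\qquad d=2\ell+1+b(k+1),\qquad M=bm,\qquad n=\lceil(2M)^{1/\ell}\rceil,
$$
and let $\Delta,\sigma,T$ be as in the theorem. Then $k\le d^\alpha\lesssim k$, $b\asymp d/k$ and $\Lambda\asymp\log k$. Also $n^\ell=(2+o(1))M\asymp dk^{1-\delta}=o(d^2)$, so $\sigma\le\Delta=o(n^{-2})$. Define
$$
\theta=\Big(\frac{dk^7}{\Delta^2T}\Big)^{1/4},\qquad\nu=\sigma\theta^2\eta .
$$
The condition on $c$ ensures $\theta\le1$. Since $\sigma\asymp\Delta k^{-5/2}$, direct substitution gives
\begin{equation}\label{eq:scales}
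T\nu\asymp k^{-\delta}\sqrt{dkT},\qquad\frac{T\nu^2}{M}\asymp k^{-\delta},\qquad\frac{\sigma^2\theta^2}{b\Delta}\asymp\frac1{\sqrt{dkT}} .
\end{equation}
In this notation, (\ref{eq:toogood}) implies
\begin{equation}\label{eq:small}
\Reg\lesssim k^{-\varepsilon}\sqrt{dkT}.
\end{equation}

\paragraph{Types.}
There are $n^\ell$ types $\tau\in\{1,\dots,n\}^\ell$. Each has an address
$$
h_\tau=\big(\cos(2\pi\tau_i/n),\ \sin(2\pi\tau_i/n)\big)_{i\le\ell}\in\R^{2\ell}.
$$
We have $\|h_\tau\|^2=\ell$, and $\langle h_\tau,h_{\tau'}\rangle\le\ell-8/n^2$ for $\tau\ne\tau'$. The average of $h_\tau h_\tau^\top$ is $I/2$.

Call $M$ of the types \emph{ordinary} and the rest \emph{anchors}. Split the ordinary types into $b$ groups of size $m$, and fill these with independent labeled groups. Thus group $g$ has a hidden direction $s_g$, and each of its types $\tau$ has variables $x_\tau,y_\tau,\xi_\tau$. In $\R\oplus(\R^b\otimes\R^{k+1})$, with $e_0$ spanning the first summand, define
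$$
\phi_\tau=\begin{cases}e_0,&\tau\text{ an anchor},\\ \sqrt b\;e_g\otimes(x_\tau,1),&\tau\text{ in group }g,\end{cases}
\qquad
u^\pm=e_0+\frac\theta{\sqrt b}\sum_{g=1}^be_g\otimes(s_g,\pm1).
$$

\paragraph{Users, items and utilities.}
For a type $\tau$ and a sign $\omega$, the pair $(\tau,\omega)$ has feature vector $(h_\tau,\omega\phi_\tau)\in\R^d$. Users are uniform over these pairs. The catalog holds $K$ copies of each pair, all with revenue one. The parameter is
$$
\Phi^*=\diag\Big(\frac1{2\ell}I_{2\ell},\ \sigma\,u^-(u^+)^\top\Big).
$$
The utility of item $(\tau',\omega')$ for user $(\tau,\omega)$ is then
\begin{equation}\label{eq:utility}
\frac{\langle h_{\tau'},h_\tau\rangle}{2\ell}+\omega\omega'\sigma\,\langle u^-,\phi_{\tau'}\rangle\langle u^+,\phi_\tau\rangle .
\end{equation}
Here $\langle u^\pm,\phi_\tau\rangle$ equals $1$ for an anchor, and equals $\theta(\langle s_g,x_\tau\rangle\pm1)$ for a type in group $g$. We call an item \emph{matched} to a user if their types agree.

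\paragraph{The instance lies in the class.}
Let $\mathcal G$ be the event that both of the following hold.
\begin{itemize}
\item Every ordinary type has $|y_\tau|\le\Lambda$, $|\xi_\tau|\le\Lambda k^{-2}$ and $\|x_\tau\|^2\le2k$.
\item In every group, the average of $(x_\tau,1)(x_\tau,1)^\top$ is within $1/10$ of $I$ in operator norm.
\end{itemize}
We claim that $\bbP(\mathcal G)\to1$. The first property follows from Gaussian tail bounds and a union bound over polynomially many types. For the second, apply (T3) to the isotropic rows $(a_\tau,1)$ of each group. Replacing $a_\tau$ by $x_\tau$ changes this matrix by $O(\eta\Lambda\sqrt m)=o(\sqrt m)$ in operator norm.

From now on, $\mathcal G$ holds and $k$ is large. We have $N=2Kn^\ell\le d^2$, and every feature vector has norm at most $2\sqrt d$. The signs cancel the cross terms between $h_\tau$ and $\phi_\tau$. So $\Sigma_p=\Sigma_q$ is block diagonal, with eigenvalues in $[0.4,0.6]$. This verifies Assumption~\ref{assm:feat}.

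The matrix $\Phi^*$ has rank $2\ell+1$, with nonzero singular values $1/(2\ell)$ and $\sigma(1+2\theta^2)$. Ordinary types satisfy $|\langle u^\pm,\phi_\tau\rangle|\le3\theta$, so the second term of (\ref{eq:utility}) is at most $9\sigma$ in absolute value. This verifies Assumption~\ref{assm:util}.

For user $(\tau,\omega)$, the matched items have utilities $1/2+\omega\omega'\nu_\tau$, where $\nu_\tau=\sigma\langle u^-,\phi_\tau\rangle\langle u^+,\phi_\tau\rangle$. Every other item has utility at most $1/2-2/(\ell n^2)$. The revenue of an assortment is $W/(1+W)$, where $W\le eK$ is the sum of its weights $e^{v_i}$. Two facts follow.
\begin{itemize}
\item[(R1)] An assortment containing an unmatched item has regret at least $n^{-2}/C>\Delta$.
\item[(R2)] If $\nu_\tau\ne0$, the optimal assortment consists of the $K$ copies of $(\tau,\omega\sgn\nu_\tau)$. Every other assortment has regret at least $|\nu_\tau|/C$.
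\end{itemize}
By (R1), each user has at most $2K$ contenders. This verifies Assumption~\ref{assm:cont}, so (\ref{eq:small}) holds for the instance.

The user distribution can be read from the catalog. The matrix $\Phi_0=\diag(I_{2\ell}/(2\ell),\sigma e_0e_0^\top)$ is known and has rank $r$. It satisfies $\|\Phi_0-\Phi^*\|_F\le3\sigma\theta\le(d/T)^{1/4}$, because $\sigma^2\theta^2\asymp\Delta k^{-3/2}\sqrt{d/T}$. We may therefore give both to the policy.

Finally, an ordinary type has $\nu_\tau=\sigma\theta^2\big[(1+\eta y_\tau)^2(1+\xi_\tau)^2-1\big]$. Its label alone determines the approximation
\begin{equation}\label{eq:proxy}
\bar\nu_\tau=\nu\,y_\tau(2+\eta y_\tau),\qquad|\nu_\tau-\bar\nu_\tau|\le C\sigma\theta^2\Lambda k^{-2}\le\nu/k .
\end{equation}

\subsubsection{Simulating the Instance}

We now construct the algorithm required by Lemma~\ref{lem:sign}. Its input is $(x_1,\dots,x_m,y_2,\dots,y_m)$.
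\begin{enumerate}
\item Choose an ordinary type $\tau^*$ uniformly, and let $g^*$ be its group. Assign $x_1$ to $\tau^*$, and assign the other input samples to the rest of $g^*$. Generate the other $b-1$ groups, including their hidden directions.
\item Choose $t^*$ uniformly from $[T]$. Run the policy for $t^*-1$ rounds on i.i.d.\ users, drawing their choices from the MNL model with the simulated utilities below.
\item In round $t^*$, present the user $(\tau^*,\omega)$ with a uniform sign $\omega$. Output $F=1$ if the policy offers exactly the $K$ copies of $(\tau^*,\omega)$, and $F=-1$ otherwise.
\end{enumerate}
If the policy exceeds its polynomial time bound, we stop it and output $F=1$.

The utility (\ref{eq:utility}) is known exactly unless the user or the item belongs to $g^*$. In that case we replace its second term as follows.
\begin{center}
\begin{tabular}{l|c|c}
\hline
Pair involving $g^*$&Simulated second term&Error on $\mathcal G$\\
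\hline
unmatched&$0$&at most $9\sigma\theta$\\
matched, type $\tau\ne\tau^*$&$\omega\omega'\bar\nu_\tau$&at most $\nu/k$\\
matched, type $\tau^*$&$0$&at most $3\nu\Lambda$\\
\hline
\end{tabular}
\end{center}
None of this uses $s_{g^*}$ or $y_1$. For the analysis, define the \emph{ideal run} to be the same procedure with the true utilities.

The groups are i.i.d., and the samples within a group are exchangeable. So the assembled instance has the law described above and is independent of $\tau^*$. Condition on all the labeled groups, and suppose that they satisfy $\mathcal G$. Then $\tau^*$ is still uniform. In the ideal run, it is also independent of the first $t^*-1$ rounds.

\paragraph{The simulation is faithful.}
We bound the KL divergence of the ideal run from the simulated run by the chain rule and Lemma~\ref{lem:mnl}. In this direction, all expectations are taken under the ideal run, where (\ref{eq:small}) applies.

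By (R1), the expected number of rounds with an unmatched item is at most $\Reg/\Delta$. Each such round involves at most $K+1$ groups, so it involves $g^*$ with probability at most $(K+1)/b$. In expectation, at most $T/b$ users belong to $g^*$, and at most $T/M$ have type $\tau^*$. Hence, by (\ref{eq:scales}), (\ref{eq:small}) and $bk^2\ge M$,
$$
\mathrm{KL}\lesssim\frac{\sigma^2\theta^2\,\Reg}{b\Delta}+\frac{T\nu^2}{bk^2}+\frac{T\nu^2\Lambda^2}{M}\lesssim k^{-\varepsilon}+k^{-\delta}\Lambda^2\longrightarrow0 .
$$
By Pinsker's inequality, the laws of $(\tau^*,F)$ in the two runs are within $o(1)$ in total variation, uniformly on $\mathcal G$.

\paragraph{The ideal run predicts the sign.}
The user in round $t^*$ is a fresh user conditioned on being ordinary, and that event has probability at least $1/3$. So the expected regret of this round is at most $3\Reg/T\lesssim k^{\delta-\varepsilon}\nu$.

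Suppose $|y_{\tau^*}|\ge1/\Lambda$. By (\ref{eq:proxy}), $\nu_{\tau^*}$ has the sign of $y_{\tau^*}$ and absolute value at least $\nu/\Lambda$. If also $F\ne\sgn y_{\tau^*}$, then the offered assortment is not optimal, and by (R2) its regret is at least $\nu/(C\Lambda)$. Markov's inequality gives
$$
\bbP\big(F\ne\sgn y_{\tau^*},\ |y_{\tau^*}|\ge1/\Lambda\big)\lesssim\Lambda k^{\delta-\varepsilon}\longrightarrow0 .
$$

Now remove the conditioning and recall that $y_{\tau^*}=y_1$. In the simulated run,
$$
\bbP(F\ne\sgn y_1)\le\bbP(\mathcal G^c)+\bbP(|y_1|<1/\Lambda)+o(1)\longrightarrow0 .
$$
Since $d$ and $T$ are polynomial in $k$, the algorithm runs in polynomial time. Lemma~\ref{lem:sign} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor}}

The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bound, let $\alpha_0=\min\{1,\tfrac25(\beta-4/\ell)\}$. Suppose that a polynomial-time policy has exponent $\chi<(1+\alpha_0)/2$. Choose rational numbers $\alpha\in(0,\alpha_0]$ and $\varepsilon\in(0,1/2)$ with $\chi<(1+\alpha)/2-\varepsilon$.

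The class in Theorem~\ref{thm:lower} is contained in $\mathcal I(d,r,d^{-\beta},d^{-4})$. Take an integer $c\ge\max\{16,2C\}$, where $C$ is the constant in the policy's guarantee. For $T=\lceil d^c\rceil$, we have $d^C\le\sqrt T$ and $\Lambda^C=d^{o(1)}$. So (\ref{eq:toogood}) holds for all large $d$, which contradicts Conjecture~\ref{conj}. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abe, N. and Long, P. M. (1999). Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}.

Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

Cand\`es, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Transactions on Information Theory}.

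Cesa-Bianchi, N. and Lugosi, G. (2006). \emph{Prediction, Learning, and Games}. Cambridge University Press.

Chen, X., Wang, Y. and Zhou, Y. (2020). Dynamic assortment optimization with changing contextual information. \emph{JMLR}.

Davis, D., D\'iaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

Diakonikolas, I. and Kane, D. M. (2022). Non-Gaussian component analysis via lattice basis reduction. \emph{COLT}.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.

Diakonikolas, I., Karmalkar, S., Pang, S. and Potechin, A. (2024). Sum-of-squares lower bounds for non-Gaussian component analysis. \emph{FOCS}.

Foster, D. J. and Rakhlin, A. (2020). Beyond UCB: optimal and efficient contextual bandits with regression oracles. \emph{ICML}.

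Foster, D. J., Rakhlin, A. and Sridharan, K. (2018). Online learning: sufficient statistics and the Burkholder method. \emph{COLT}.

Ghosh, M., Jeronimo, F. G., Jones, C., Potechin, A. and Rajendran, G. (2020). Sum-of-squares lower bounds for Sherrington--Kirkpatrick via planted affine planes. \emph{FOCS}.

Hardt, M., Meka, R., Raghavendra, P. and Weitz, B. (2014). Computational limits for matrix completion. \emph{COLT}.

Jun, K.-S., Willett, R., Wright, S. and Nowak, R. (2019). Bilinear bandits with low-rank structure. \emph{ICML}.

Kallus, N. and Udell, M. (2020). Dynamic assortment personalization in high dimensions. \emph{Operations Research}.

Kang, Y., Hsieh, C.-J. and Lee, T. C. M. (2022). Efficient frameworks for generalized low-rank matrix bandit problems. \emph{NeurIPS}.

Lee, J. and Oh, M. (2024). Nearly minimax optimal regret for multinomial logistic bandit. \emph{NeurIPS}.

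Lee, S. J., Sun, W. W. and Liu, Y. (2024). Low-rank online dynamic assortment with dual contextual information. arXiv:2404.17592.

Li, L., Lu, Y. and Zhou, D. (2017). Provably optimal algorithms for generalized linear contextual bandits. \emph{ICML}.

Lu, Y., Meisami, A. and Tewari, A. (2021). Low-rank generalized linear bandit problems. \emph{AISTATS}.

Mao, C. and Wein, A. S. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

Negahban, S. and Wainwright, M. J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. \emph{Annals of Statistics}.

Oh, M. and Iyengar, G. (2021). Multinomial logit contextual bandits: provable optimality and practicality. \emph{AAAI}.

Rusmevichientong, P., Shen, Z.-J. M. and Shmoys, D. B. (2010). Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. \emph{Operations Research}.

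Steinhardt, J. and Liang, P. (2014). Adaptivity and optimism: an improved exponentiated gradient algorithm. \emph{ICML}.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}.

Vershynin, R. (2010). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

Xue, B., Cheng, J., Jing, H., Li, H. and Qiu, S. (2026). Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324.

Zadik, I., Song, M. J., Wein, A. S. and Bruna, J. (2022). Lattice-based methods surpass sum-of-squares in clustering. \emph{COLT}.

Zhang, M. and Luo, H. (2024). Contextual multinomial logit bandits with general value functions. arXiv:2402.08126.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}.

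Zhdanov, F. and Kalnishkan, Y. (2013). An identity for kernel ridge regression. \emph{Theoretical Computer Science}.

\endgroup
\end{document}
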